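\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Ran}{\mathbb R_{\mathrm{an}}}
\newcommand{\Rae}{\mathbb R_{\mathrm{an,exp}}}
\newcommand{\Pf}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{On the definability of the semi-discrete sliced Wasserstein loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sliced Wasserstein distance from a point cloud to a fixed target measure is commonly minimized by gradient descent. Portales, Cazelles and Pauwels suggested that this loss is definable in an o-minimal structure when the target has a compactly supported, globally subanalytic density. We show that these losses are universal: every parametric integral of a function definable in $\Rae$ is first-order definable from a single one of them, for a suitable dimension and number of points, and with a target that is uniform on a convex body. Consequently, some of them are not definable in $\Rae$, in its Pfaffian closure, or in any o-minimal structure with analytic cell decomposition. For an unspecified structure, the suggestion is equivalent to the o-minimality of the structure generated by all these integrals, a problem that we do not decide. In the plane we answer the question: the loss is always definable in the Pfaffian closure, but not always in $\Rae$. Gradient descent with a sufficiently small constant step therefore converges for every such planar target. It also converges in every dimension for Gaussian mixtures, for piecewise analytic densities on polytopes, and for positive analytic densities on convex bodies with analytic boundary.
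\end{abstract}

\section{Introduction}

A probability measure $\mu$ on $\R^d$ can be summarized by $N$ points $Y=(y_1,\ldots,y_N)$ whose one-dimensional projections resemble those of $\mu$. This leads to minimizing the \emph{semi-discrete sliced Wasserstein loss}
\begin{equation}\label{eq:loss}
F_{\mu,N}(Y)\quad=\quad\frac12\int_{\Sph^{d-1}}W_2^2\Big(\mu_\theta,\frac1N\sum_{i=1}^N\delta_{\ip{y_i}{\theta}}\Big)\,d\sigma(\theta).
\end{equation}
Here $\mu_\theta$ is the image of $\mu$ under $x\mapsto\ip x\theta$, and $\sigma$ is the uniform probability measure on the sphere. Slicing replaces a transport problem by sorting, which explains its use in imaging and machine learning \cite{RPDB,BRPP}. The loss is not convex. Vauthier, Korba and M\'erigot \cite{VKM} studied the accumulation points of gradient descent on it, and left open the convergence of the whole sequence.

\paragraph{Definability of transport losses.}
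For the unsliced Wasserstein loss, Portales, Cazelles and Pauwels \cite{PCP} obtained convergence of Lloyd's algorithm through o-minimal geometry. If $\mu$ has a compactly supported, globally subanalytic density, the integration theorems of \cite{LR,CLR,CM} show that the loss is definable in $\Rae$. Kurdyka's inequality \cite{Kur} then forces descent sequences to converge. The same authors proved definability in $\Rae$ for general costs, for the max-sliced distance and for entropic regularization. The sliced loss is the case that their method did not reach, and they suggest in \cite[Section 5.2]{PCP} that it is definable as well. They do not name a structure. We thus have two questions: is $F_{\mu,N}$ definable in $\Rae$, and is it definable in some o-minimal structure?

The closest result is due to Vauthier \cite{Vau}. He proves definability in $\Rae$, and convergence of gradient descent, when the barycenters of the $N$ quantile intervals of $\mu_\theta$ are globally subanalytic functions of $\theta$. He verifies this hypothesis for finitely supported measures and for affine images of radial measures, including Gaussians.

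\paragraph{Sliced losses and parametric integration.}
The integrand in \eqref{eq:loss} is definable in $\Rae$. Integrals of such functions can leave $\Rae$ \cite{DMM97}, and to our knowledge it is not known whether they generate an o-minimal structure; see \cite{Kai} for this circle of problems. One might expect \eqref{eq:loss} to be much simpler than a general integral. It depends on $Y$ only through a quadratic cost and a hyperplane arrangement, and no exponential appears in the data.

Our main theorem shows that it is not simpler. Every parametric integral of a function definable in $\Rae$ can be recovered, by algebraic operations and limits, from the sliced loss of one convex body. For example, there is a semi-algebraic convex body whose loss defines Euler's Gamma function and Riemann's zeta function. There is also a subanalytic convex body whose loss defines a nowhere analytic function. The first question therefore has a negative answer, and passing to the Pfaffian closure does not help. The second question, taken over all dimensions, is equivalent to the integration problem for $\Rae$.

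The proof has three ingredients. An alternating sum of values of the loss localizes the integral over directions to a polyhedral cone. A plane wave decomposition prescribes, exactly, the mass on one side of the hyperplanes through a given point. Finally, a weak conical singularity at that point detects on which side a quantile hyperplane passes. Together they measure sets defined by inequalities involving logarithms, and we show that these volumes generate all the integrals.

\paragraph{Convergence.}
In the plane we settle both questions. The loss is always definable in the Pfaffian closure, so gradient descent converges for every compactly supported, globally subanalytic density. An explicit continuous semi-algebraic density shows that $\Rae$ is too small already for $d=N=2$. In higher dimension we verify Vauthier's hypothesis for three further families of targets. For a general subanalytic density with $d\ge3$, we do not decide o-minimality of the loss or convergence of gradient descent.

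\paragraph{Organization of the paper and notations.}
Section~\ref{sec:main} states the results. Section~\ref{sec:conv} derives convergence from definability. Section~\ref{sec:def} contains the positive definability results and the planar counterexample, and Section~\ref{sec:univ} proves universality. Two technical lemmas are proved in Appendix~\ref{app}.

We write $s_+=\max(s,0)$, and $|\cdot|$ for the Euclidean norm. Coordinates in $\R^d$ are numbered from $0$. A convex body is a compact convex set with non-empty interior. Definitions may use real constants. A function is \emph{definable from} $F$ if it is first-order definable in $(\R,+,\cdot,<,F)$. Limits and derivatives of functions definable from $F$ are again definable from $F$.

\section{Main results}\label{sec:main}

\subsection{Assumptions on the target measure}

We work in the setting of \cite{PCP}, with $d\ge2$.

\begin{assumption}\label{ass}
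The probability measure $\mu$ on $\R^d$ is compactly supported and has a globally subanalytic density.
\end{assumption}

Three o-minimal structures appear below: the structure $\Ran$ of globally subanalytic sets, its expansion $\Rae$ by the exponential, and the Pfaffian closure $\Pf$ of $\Rae$ \cite{Spe}. We refer to \cite{DM} for background. The facts that we use are listed in Section~\ref{sec:facts}.

\begin{defn}
A \emph{parametric integral over $\Rae$} is a function $I(p)=\int_{\R^l}f(p,t)\,dt$, where the function $f$ is definable in $\Rae$. We set $I(p)=0$ when the integral does not converge absolutely.
\end{defn}

\subsection{Universality of sliced losses}

\begin{thm}\label{th:univ}
Let $I$ be a parametric integral over $\Rae$. There exist a dimension $d$ and a globally subanalytic convex body $K\subset\R^d$ such that $I$ is definable from $F_{\mu,N}$, where $\mu$ is the uniform probability measure on $K$ and $N=2(d-1)$.

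If the integrand is a composition of semi-algebraic maps, $\exp$ and $\log$, then $K$ can be chosen semi-algebraic.
\end{thm}

\begin{cor}\label{cor:neg}
For suitable $d$ and $N$, there is a uniform measure $\mu$ on a convex body $K\subset\R^d$ with either one of the following properties.
\begin{enumerate}
\itemsep0em
\item[(i)] $K$ is semi-algebraic, and $\Gamma|_{(0,\infty)}$ and $\zeta|_{(1,\infty)}$ are definable from $F_{\mu,N}$.
\item[(ii)] $K$ is globally subanalytic, and $F_{\mu,N}$ is not definable in any o-minimal structure with analytic cell decomposition. In particular it is not definable in $\Rae$ or in $\Pf$.
\end{enumerate}
\end{cor}

\begin{cor}\label{cor:equiv}
The following statements are equivalent.
\begin{enumerate}
\itemsep0em
\item[(i)] For all $d$, all $N$ and all $\mu$ as in Assumption~\ref{ass}, the loss $F_{\mu,N}$ is definable in some o-minimal structure.
\item[(ii)] The same holds for uniform measures on globally subanalytic convex bodies.
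\item[(iii)] The expansion of the real field by all parametric integrals over $\Rae$ is o-minimal.
\end{enumerate}
\end{cor}

\begin{rem}
Corollary~\ref{cor:neg} does not refute these statements. Some o-minimal structures define both $\Gamma|_{(0,\infty)}$ and $\zeta|_{(1,\infty)}$ \cite{RSS}, and others define nowhere analytic functions \cite{RSW}.
\end{rem}

\subsection{The planar case}

\begin{thm}\label{th:plane}
Let $d=2$.
\begin{enumerate}
\itemsep0em
\item[(i)] For every $\mu$ as in Assumption~\ref{ass} and every $N$, the loss $F_{\mu,N}$ is definable in $\Pf$.
\item[(ii)] Let $\mu$ have density proportional to
\begin{equation}\label{eq:example}
f(x_0,x_1)=x_0^2\left(\frac1{|x_0|+|x_1-1|}+\frac1{|x_0|+|x_1+1|}+cx_1\right)
\end{equation}
on $[-1,1]\times[-2,2]$. For all sufficiently small $c>0$, the loss $F_{\mu,2}$ is not definable in $\Rae$.
\end{enumerate}
\end{thm}

\subsection{Gradient descent}

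The next proposition shows in particular that the body in Corollary~\ref{cor:neg}(ii) cannot be a polytope or have an analytic boundary.

\begin{prop}\label{prop:classes}
For all $d$ and $N$, the loss $F_{\mu,N}$ is definable in $\Rae$ in each of the following cases.
\begin{enumerate}
\itemsep0em
\item[(a)] $\mu$ is a finite sum of measures on simplices of arbitrary dimensions, each with a density that is analytic in a neighborhood of the closed simplex.
\item[(b)] $\mu$ is a finite mixture of convolutions of compactly supported measures with non-degenerate Gaussians.
\item[(c)] $\mu$ is supported on a convex body bounded by an analytic hypersurface, with a density that is the restriction of a positive analytic function on a neighborhood of the body.
\end{enumerate}
\end{prop}

The loss is locally Lipschitz. Writing $\partial$ for the Clarke subdifferential, we consider the iteration
\begin{equation}\label{eq:gd}
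Y_{j+1}=Y_j-\gamma G_j,\qquad G_j\in\partial F_{\mu,N}(Y_j),\qquad 0<\gamma<2Nd.
\end{equation}
When the points of $Y_j$ are distinct, $G_j$ is the gradient \cite{VKM}.

\begin{thm}\label{th:conv}
Suppose that $d=2$ and $\mu$ satisfies Assumption~\ref{ass}, or that $\mu$ is as in Proposition~\ref{prop:classes}. Then every sequence satisfying \eqref{eq:gd} has finite length and converges to a point $\bar Y$ with $0\in\partial F_{\mu,N}(\bar Y)$.
\end{thm}

\section{Convergence of the iterates of gradient descent}\label{sec:conv}

\subsection{A formula for the loss}

Let $\mu$ have a finite second moment. For $\theta\in\R^d$ and $k=0,\ldots,N$, set
\begin{equation}\label{eq:h}
U(\theta,t)=\int(\ip x\theta-t)_+\,d\mu(x),\qquad h_k(\theta)=\inf_{t\in\R}\Big\{\frac kN\,t+U(\theta,t)\Big\}.
\end{equation}
Then $h_k(\theta)$ is the integral of the quantile function of $\mu_\theta$ over $(1-k/N,1)$; see \cite{RU}. Each $h_k$ is convex, continuous and positively homogeneous of degree one. Moreover $h_0=0$ and $h_N$ is linear.

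Let $s_1(Y,\theta)\ge\cdots\ge s_N(Y,\theta)$ be the numbers $\ip{y_i}\theta$ in decreasing order. Optimal transport on the line is monotone, so expanding the square in \eqref{eq:loss} gives
\begin{equation}\label{eq:Psi}
F_{\mu,N}(Y)=C_\mu+\frac{|Y|^2}{2Nd}-\Psi(Y),\qquad
\Psi(Y)=\int_{\Sph^{d-1}}\sum_{k=1}^Ns_k(Y,\theta)\,(h_k-h_{k-1})(\theta)\,d\sigma(\theta).
\end{equation}
The increments $h_k-h_{k-1}$ are non-increasing in $k$. By the rearrangement inequality, the integrand is a maximum of linear functions of $Y$. Hence $\Psi$ is convex and Lipschitz.

\subsection{The KL argument}

This argument is standard \cite{AMA}, and is used in the same way in \cite{PCP,Vau}.

\begin{proof}[Proof of Theorem~\ref{th:conv}]
Write $F=F_{\mu,N}$. By \eqref{eq:Psi}, $F$ is coercive and $\partial F(Y)=Y/(Nd)-\partial\Psi(Y)$. Convexity of $\Psi$ gives
\[
F(Y_j)-F(Y_{j+1})\ge c_\gamma|G_j|^2,\qquad c_\gamma=\gamma\Big(1-\frac\gamma{2Nd}\Big)>0.
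\]
Thus the sequence is bounded, $G_j\to0$, and $F(Y_j)$ decreases to a limit $F_*$. If this limit is reached, the sequence is eventually constant.

Suppose that it is not reached. By Theorem~\ref{th:plane}(i) and Proposition~\ref{prop:classes}, proved below, $F$ is definable in an o-minimal structure. The nonsmooth Kurdyka--\L ojasiewicz inequality \cite{BDLS} provides an increasing concave function $\Phi\ge0$ such that $\Phi'(F(Y_j)-F_*)\,|G_j|\ge1$ for all large $j$. For these $j$,
\[
\Phi(F(Y_j)-F_*)-\Phi(F(Y_{j+1})-F_*)\ge c_\gamma|G_j|.
\]
Summing shows that the sequence has finite length. Its limit is critical because $\partial F$ has a closed graph.
\end{proof}

\section{Definability of semi-discrete sliced losses}\label{sec:def}

\subsection{O-minimal structures}\label{sec:facts}

Besides cell decomposition, we use the following published results.
\begin{enumerate}
\itemsep0.2em
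\item[(F1)] Absolutely convergent parametric integrals of globally subanalytic functions are definable in $\Rae$ \cite{CLR,CM}.
\item[(F2)] If a continuous function on an interval is definable in $\Pf$, then so are its antiderivatives \cite{Spe}. The structure $\Pf$ has analytic cell decomposition \cite{LS}.
\item[(F3)] In the language of restricted analytic functions, $\exp$ and $\log$, the structure $\Rae$ eliminates quantifiers, and definable functions are piecewise given by terms \cite{DMM94}. Case distinctions can be made by discontinuous semi-algebraic maps. Hence every function definable in $\Rae$ is a composition of globally subanalytic maps, $\exp$ and $\log$.
\item[(F4)] If a function definable in $\Rae$ has an asymptotic expansion $\sum_ka_kL^{-k}$ as $L\to+\infty$, then this series converges for large $L$ \cite[Section 5]{DMM97}.
\item[(F5)] In any o-minimal structure and for any finite $r$, a closed definable set is the zero set of a non-negative definable $C^r$ function \cite[4.22]{DM}.
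\end{enumerate}
Under Assumption~\ref{ass}, (F1) shows that $U$ is definable in $\Rae$. By \eqref{eq:h}, so is each $h_k$.

\subsection{Definable losses}

\begin{proof}[Proof of Theorem~\ref{th:plane}(i)]
Let $e(\alpha)=(\cos\alpha,\sin\alpha)$ for $\alpha\in[0,2\pi]$. By (F2), the maps
\[
A_k(\alpha)=\frac1{2\pi}\int_0^\alpha(h_k-h_{k-1})(e(\alpha'))\,e(\alpha')\,d\alpha'
\]
are definable in $\Pf$. They do not depend on $Y$.

For a permutation $\tau$, let $\Omega_\tau(Y)$ be the set of angles at which $\tau$ sorts the numbers $\ip{y_i}{e(\alpha)}$ in decreasing order, ties being broken by index. These sets form a globally subanalytic family. Hence $\Omega_\tau(Y)$ is a union of a bounded number of points and intervals $(\alpha,\beta)$, whose endpoints are definable functions of $Y$. Summing over these intervals,
\[
\Psi(Y)=\sum_\tau\ \sum_{(\alpha,\beta)}\ \sum_{k=1}^N\ip{y_{\tau(k)}}{A_k(\beta)-A_k(\alpha)},
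\]
which is definable in $\Pf$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:classes}]
It suffices to prove that the $h_k$ are globally subanalytic on the sphere, which is the hypothesis of \cite{Vau}. Indeed, homogeneity turns \eqref{eq:Psi} into an integral over the unit ball, and (F1) applies.

(a) Consider one simplex $\Delta$ of dimension $r$, with density $f$. Fix the signs of $\ip x\theta-t$ at its vertices. On the resulting semi-algebraic set of parameters, the polytope $\Delta\cap\{\ip x\theta\ge t\}$ has a constant face lattice and semi-algebraic vertices. If its dimension is less than $r$, it contributes nothing to $U$. Otherwise its barycentric subdivision consists of simplices with semi-algebraic vertices $v_0,\ldots,v_r$. Such a simplex contributes
\[
\vol_r[v_0,\ldots,v_r]\ \sum_{i=0}^r(\ip{v_i}\theta-t)\int\lambda_i\,f\Big(\sum_j\lambda_jv_j\Big)\,d\lambda,
\]
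where $d\lambda$ is the uniform probability on the standard simplex. The last integral is analytic in $(v_0,\ldots,v_r)$ near the compact set $\Delta^{r+1}$. Thus $U$ and the $h_k$ are globally subanalytic.

(b) For a centered Gaussian with covariance $\Sigma$, we have $U(\theta,t)=s\,u(t/s)$, where $s^2=\ip{\Sigma\theta}\theta$ and $u$ is entire with $u''>0$ on $\R$. Averaging over a compact set of translations and taking finite mixtures, we find that $U$ is analytic for $\theta\ne0$, with $\partial_t^2U>0$. For $0<k<N$, the implicit function theorem shows that the minimizer in \eqref{eq:h} is analytic in $\theta$. So $h_k$ is analytic on the compact sphere.

(c) For $0<k<N$, the minimizing hyperplane meets the interior of the body. By convexity it is transverse to the boundary. Near such a hyperplane, the Hessian of $U$ in $(\theta,t)$ is the integral of $|\theta|^{-1}(x,-1)\otimes(x,-1)f(x)$ over the section. Parametrize the section radially from an interior point that depends analytically on $(\theta,t)$. The radial function is analytic by transversality, so the Hessian is analytic. Hence $U$ is analytic there, with $\partial_t^2U>0$, and we conclude as in (b).
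\end{proof}

\subsection{Localizing the integral over directions}

Both negative results start from the next lemma. For $\xi\in\R^{d-1}$, put
\begin{equation}\label{eq:E}
E(\xi)=\sum_{k=0}^N(-1)^{N-k}\binom Nk\,h_k(1,\xi),\qquad \omega(\xi)=(1+|\xi|^2)^{-(d+2)/2}.
\end{equation}

\begin{lem}\label{lem:box}
Let $N=2(d-1)$. The integral of $E\omega$ over a box $\prod_i[a_i,b_i]\subset\R^{d-1}$, as a function of $(a,b)$, is definable from $F_{\mu,N}$. The same holds if some coordinates are fixed and only the others are integrated.
\end{lem}

\begin{proof}
The $k$-th term of the integrand in \eqref{eq:Psi} at $-\theta$ equals the $(N+1-k)$-th term at $\theta$, while $s_k(Y,-\theta)=-s_{N+1-k}(Y,\theta)$. So the terms with $s_k>0$ and those with $s_k<0$ contribute equally. Writing $\mathcal A_{\theta,t}=\{i:\ip{y_i}\theta>t\}$, we obtain
\[
\Psi(Y)=2\int_{\Sph^{d-1}}\int_0^\infty h_{\#\mathcal A_{\theta,t}}(\theta)\,dt\,d\sigma(\theta).
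\]
For $J\subset\{1,\ldots,N\}$, let $Y^J$ be obtained from $Y$ by replacing $y_i$ with $0$ for $i\notin J$. This replaces $\mathcal A_{\theta,t}$ with $\mathcal A_{\theta,t}\cap J$. In an alternating sum over $J$, all terms cancel unless $\mathcal A_{\theta,t}$ contains every index. Therefore
\begin{equation}\label{eq:alt}
\sum_J(-1)^{N-\#J}\Psi(Y^J)=2\int_{\Sph^{d-1}}\Big(\min_i\ip{y_i}\theta\Big)_+\ \sum_{k=0}^N(-1)^{N-k}\binom Nkh_k(\theta)\,d\sigma(\theta).
\end{equation}
Let $a_i<b_i$, and choose the $N$ linear forms $\ip{y}{\cdot}$ to be $\theta_i-(a_i-s)\theta_0$ and $(b_i+s)\theta_0-\theta_i$, with $s$ small. Their minimum is positive only if $\theta_0>0$. Use the chart $\theta=(1,\xi)/|(1,\xi)|$, in which $d\sigma$ is proportional to $(1+|\xi|^2)^{-d/2}d\xi$. By homogeneity, \eqref{eq:alt} is a positive constant times
\[
\int\Big(s+\min_i\min(\xi_i-a_i,\,b_i-\xi_i)\Big)_+E(\xi)\,\omega(\xi)\,d\xi .
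\]
Its derivative at $s=0$ is the integral over the box. To fix a coordinate, divide by the length of the corresponding side and let that length tend to zero. The limit is the required integral because $E\omega$ is continuous.
\end{proof}

\subsection{A planar loss outside $\Rae$}

\begin{proof}[Proof of Theorem~\ref{th:plane}(ii)]
For $0<c\le1/4$, the function \eqref{eq:example} is non-negative and extends continuously to the whole rectangle. Its mass $Z$ does not depend on $c$. For small $a>0$, set $L=\log(1/a)$ and
\[
P_a(t)=\frac{Zt}2+\int(x_0-ax_1-t)_+\,f(x)\,dx,\qquad\text{so that}\quad Zh_1(1,-a)=\min_tP_a(t).
\]

\emph{Expansion of $P_a$.} The even part of $f$ gives mass $Z/2$ to every half-plane whose boundary contains the origin. Hence
\[
P_a'(0)=-c\int_{-2}^2x_1\int_{ax_1}^1x_0^2\,dx_0\,dx_1=\frac{64}{15}\,ca^3 .
\]
For $|r|\le1/2$ we have $P_a''(ar)=\int_{-2}^2f(a(r+x),x)\,dx$. In the first term of $f$, use
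\[
(r+x)^2=(1+r)^2+(x-1)(x+1+2r),\qquad a|r+x|+|x-1|=(1+O(a))\big(a(1+r)+|x-1|\big).
\]
This term then contributes
\[
a^2\Big[(1+r)^2\big(2L-2\log(1+r)+\log3\big)+\int_{-2}^2\operatorname{sign}(x-1)(x+1+2r)\,dx+O(aL)\Big].
\]
The second term gives the same expression with $-r$ in place of $r$, and the third gives $\frac{32}3cra^2$. Integrating twice, we find, uniformly for $|r|\le1/2$,
\[
P_a(ar)-P_a(0)=a^4\big(H(r,L,c)+O(aL)\big),\qquad
H=L\Big(2r^2+\frac{r^4}3\Big)+B(r)+c\Big(\frac{64}{15}r+\frac{16}9r^3\Big).
\]
Here $B$ is holomorphic for $|r|<1$, does not depend on $L$ or $c$, and satisfies $B(0)=B'(0)=0$.

For large $L$, the function $H$ is strictly convex on $[-1/2,1/2]$ and large at the endpoints. Since $P_a$ is convex, its minimum is attained for $|r|<1/2$. With $G(L,c)=\min_{|r|\le1/2}H$, this gives
\begin{equation}\label{eq:h1plane}
Zh_1(1,-a)-P_a(0)=a^4G(L,c)+O(a^5L).
\end{equation}
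Apply the holomorphic implicit function theorem to $\partial_rH/L$ at $(r,1/L,c)=(0,0,0)$. The minimizer is $O(|c/L|)$, and $G$ extends holomorphically to $|L|\ge L_0$ and small $|c|$, for some $L_0>|B''(0)|/4$. It has a Laurent expansion $G=\sum_{j\ge1}g_j(c)L^{-j}$, and
\begin{equation}\label{eq:Gc}
G(L,c)=-\Big(\frac{64}{15}\Big)^2\frac{c^2}{2(4L+B''(0))}+O(c^3)\qquad\text{uniformly on }|L|=L_0 .
\end{equation}

\emph{A divergent expansion.} Suppose that $F_{\mu,2}$ is definable in $\Rae$. Here $E(\xi)=h_2(1,\xi)-2h_1(1,\xi)$, and $h_2$ is linear. Lemma~\ref{lem:box}, together with (F1) for the terms $h_2$ and $P_a(0)$, shows that
\[
y(L)=e^{5L}\int_0^{e^{-L}}\big(Zh_1(1,-a)-P_a(0)\big)(1+a^2)^{-2}\,da
\]
is definable in $\Rae$. By \eqref{eq:h1plane},
\[
y(L)=e^{5L}\int_L^\infty e^{-5L'}G(L',c)\,dL'+O(Le^{-L}).
\]
Repeated integration by parts gives an asymptotic expansion $y\sim\sum_{k\ge1}a_kL^{-k}$, with $5a_k+(k-1)a_{k-1}=g_k$. This recursion telescopes:
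\[
\frac{5(-5)^{k-1}}{(k-1)!}\,a_k=\sum_{j=1}^k\frac{(-5)^{j-1}}{(j-1)!}\,g_j\ \xrightarrow[k\to\infty]{}\ \frac1{2\pi i}\oint_{|L|=L_0}e^{-5L}G(L,c)\,dL .
\]
By \eqref{eq:Gc}, the limit is $-\frac18\big(\frac{64}{15}\big)^2e^{5B''(0)/4}c^2+O(c^3)$. It is non-zero for small $c>0$. The series $\sum a_kL^{-k}$ then diverges for every $L$, contradicting (F4).
\end{proof}

\section{Beyond $\Rae$: proof of universality}\label{sec:univ}

In this section, \emph{tame} means globally subanalytic. For the last assertion of Theorem~\ref{th:univ}, read it as semi-algebraic throughout.

Given an even integer $q$ and an integer $m\ge1$, put
\[
n=q+2m+3,\qquad\kappa=n+7,\qquad\Lambda(z)=\begin{cases}z^\kappa\log z&z>0,\\0&z\le0.\end{cases}
\]
Note that $n$ is odd. We let $\Lambda$ act on vectors coordinatewise. For a compact tame set $S\subset[-1,1]^{q+2m}$, define
\begin{equation}\label{eq:V}
V_S(p)=\vol\{z\in[0,1]^m:\ (p,z,\Lambda(z))\in S\},\qquad p\in[-1,1]^q .
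\end{equation}
We first reduce parametric integrals to these volumes, and then build a convex body whose loss defines $V_S$.

\subsection{Reduction to a single layer of logarithms}

We need a standard approximation lemma, proved in Appendix~\ref{app}.

\begin{lem}\label{lem:approx}
\begin{enumerate}
\itemsep0em
\item[(i)] A tame set $T$ is the increasing union, as $\epsilon\downarrow0$, of compact sets $T_\epsilon\subset\{|w|\le1/\epsilon\}$ such that $\{(\epsilon,w):w\in T_\epsilon\}$ is tame and relatively closed in $\{\epsilon>0\}$.
\item[(ii)] A tame function $a:\R^k\to\R$ is the pointwise limit, as $\epsilon\downarrow0$, of a tame family of continuous functions $a^\epsilon$. If $0\le a\le1$, one can take $0\le a^\epsilon\le1$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:reduce}
The integral $I$ of Theorem~\ref{th:univ} is definable from $V_S$ for some $q$, $m$ and $S$.
\end{lem}

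\begin{proof}
Replace the integrand $f$ by $\min\{1,(\pm f(p,R(2t-\mathbf 1)))_+/R\}$, with $t\in(0,1)^l$ and $\mathbf 1=(1,\ldots,1)$. Treat $R>0$ and the sign as additional parameters. Letting $R\to\infty$ after rescaling recovers both $I$ and its set of absolute convergence. So we may assume that $0\le f\le1$ and that $t$ ranges over $(0,1)^l$.

\emph{Step 1: a normal form.} Consider the two increasing diffeomorphisms from $(0,1)$ onto $\R$ given by
\[
\lambda(z)=\frac1{1-z}-\frac1z\qquad\text{and}\qquad\lambda(z)=\log z-\frac1{\log z}.
\]
In both cases $\lambda$ and $\lambda'$ are semi-algebraic functions of $(z,\log z)$. Each defines a continuous operation $a\mapsto(z,\log z)$, where $z=\lambda^{-1}(a)$. Up to semi-algebraic maps, the first operation computes $\log$ on $(0,1)$ and the second computes $\exp$ on $(-\infty,0)$. The remaining values of $\log$ and $\exp$ follow by inversion. By (F3), or by hypothesis in the semi-algebraic case, we can therefore write
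\begin{equation}\label{eq:chain}
f(p,t)=a_{r+1}(w_r),\qquad w_0=(p,t),\qquad w_j=(w_{j-1},z_j,\log z_j),\qquad\lambda_j(z_j)=a_j(w_{j-1}).
\end{equation}
Each $\lambda_j$ is one of the two diffeomorphisms, the $a_j$ are tame and everywhere defined, and $0\le a_{r+1}\le1$.

\emph{Step 2: removing the nesting.} Take continuous approximations $a_j^{\epsilon_j}$ from Lemma~\ref{lem:approx}(ii). Regard $z_1,\ldots,z_r$ as free variables in $w_j$, and for $\eta>0$ set
\[
J(p,\epsilon,\eta)=\int_{(0,1)^{l+r}}a_{r+1}^{\epsilon_{r+1}}(w_r)\prod_{j=1}^r\frac{\lambda_j'(z_j)}\eta\,\one\big\{0<\lambda_j(z_j)-a_j^{\epsilon_j}(w_{j-1})<\eta\big\}\,dz\,dt .
\]
Make the triangular substitution $v_j=(\lambda_j(z_j)-a_j^{\epsilon_j}(w_{j-1}))/\eta$. It turns $J$ into the integral of $a_{r+1}^{\epsilon_{r+1}}(w_r)$ over $(t,v)\in(0,1)^{l+r}$. By dominated convergence, the limit as $\eta\downarrow0$ is the integral of the composition \eqref{eq:chain} with each $a_j$ replaced by $a_j^{\epsilon_j}$.

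Now let $\epsilon_1\downarrow0$, then $\epsilon_2\downarrow0$, and so on. When $\epsilon_j\downarrow0$, the argument $w_{j-1}$ is fixed and all later maps are continuous. So dominated convergence applies at each stage, and the iterated limit is $I(p)$.

After a semi-algebraic change of parameters, it remains to treat a finite integral
\[
J(p')=\int_{(0,1)^{m-1}}G(p',z,\log z)\,dz,\qquad p'\in(0,1)^{q-1},
\]
with $G\ge0$ tame. Adding an unused parameter if necessary, we take $q$ even.

\emph{Step 3: compactness.} Let $T$ be the set of $(p',z,u,y)$ with $p'\in(0,1)^{q-1}$, $z\in(0,1)^{m-1}$, $u\in(-1,0)^{m-1}$ and $0<y<G(p',z,(u_i/z_i^\kappa)_i)$. Take $T_\epsilon$ from Lemma~\ref{lem:approx}(i), and let $S$ be the closure of
\[
\big\{\big((p',\epsilon),(z,\epsilon y),(u,u_m)\big):\ 0<\epsilon\le1,\ (p',z,u,y)\in T_\epsilon,\ |u_m|\le1\big\}.
\]
Taking the closure adds points only at $\epsilon=0$. Thus for $\epsilon>0$,
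\[
\epsilon^{-1}V_S(p',\epsilon)=\vol\{(z,y):(p',z,\Lambda(z),y)\in T_\epsilon\},
\]
and this increases to $J(p')$ as $\epsilon\downarrow0$.
\end{proof}

\subsection{Prescribing the mass of half-spaces}

Put $D=2n+3$, and write points of $\R^D$ as
\[
X=(X_0,\ldots,X_{D-1})=(x_0,x,v,r)\in\R\times\R^n\times\R^n\times\R^2 .
\]
For $\xi\in\R^n$ let $\ell_\xi(X)=x_0+\ip x\xi$. If $g$ is an integrable function on $\R^D$, we denote by $g_\xi$ the density of the image of $g\,dX$ under $\ell_\xi$. It is obtained by setting $x_0=t-\ip x\xi$ and integrating in the other variables. Fix a piecewise polynomial $C^{n+2}$ function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

The next lemma rests on the classical decomposition into plane waves in odd dimension \cite{John}. The extra variables $v$ and $r$ keep the density tame.

\begin{lem}\label{lem:waves}
Let $\varphi\in C^{n+2}(\R^n)$ be supported in $[-2,2]^n$ and even in $\xi_n$. Suppose that each partial derivative of order $n$ is a finite sum of products of the following form: a tame $C^2$ function supported in $[-2,2]^n$, times at most two factors $(\xi_i)_+^4\log|\xi_i|$.

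Then there is a tame $C^2$ function $g$ on $\R^D$, supported in $[-4\sqrt n,4\sqrt n]\times[-3,3]^{D-1}$, such that for every $\xi$:
\[
g_\xi\text{ is odd},\qquad\int_0^\infty g_\xi(t)\,dt=\varphi(\xi),\qquad g_\xi\text{ is unchanged when }\xi_n\text{ is replaced by }-\xi_n .
\]
\end{lem}

\begin{proof}
Since $n$ is odd, $\Delta^{(n+1)/2}|\xi|$ is a non-zero multiple of $\delta_0$. Let $b\ge0$ be a non-zero radial semi-algebraic $C^2$ function supported in $\{1\le|x|\le2\}$. By rotation invariance, $\nabla|\xi|$ is a constant multiple of $\int x\,b(x)\one\{\ip x\xi>0\}\,dx$. Hence there is a constant $c_n$ such that the vector field $A=c_n\nabla\Delta^{(n-1)/2}\varphi$ satisfies
\begin{equation}\label{eq:waves}
\varphi(\xi)=\iint b(x)\ip x{A(\eta)}\,\one\{\ip x{\xi-\eta}>0\}\,dx\,d\eta .
\end{equation}

For $z>0$, Frullani's formula gives
\[
z^4\log z=\int_0^\infty z^4\,\frac{\chi(s/z)-\chi(s)}s\,ds .
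\]
The integrand vanishes unless $\frac12\min(z,1)\le s\le\max(z,1)$. For $z\le1$, its derivatives of order $j\le2$ are $O(z^{3-j})$. So its extension by zero is a semi-algebraic $C^2$ function of $(z,s)\in\R^2$. Apply this to each logarithmic factor in $A$. When a product has fewer than two such factors, use semi-algebraic $C^2$ bumps of integral one in the unused variables. We obtain
\[
A(\eta)=\int_{\R^2}\tilde A(\eta,r)\,dr,
\]
where $\tilde A$ is tame, $C^2$ and supported in $[-2,2]^{n+2}$.

Let $\beta$ be such a bump supported in $[-1,1]$, and define
\[
g(X)=b(x)\,\beta(s)\,\ip x{\tilde A(\eta,r)},\qquad s=x_0+\ip xv,\qquad\eta=v-s\frac x{|x|^2}.
\]
For fixed $x\neq0$, the inverse change of variables is $x_0=-\ip x\eta$, $v=\eta+sx/|x|^2$. Its Jacobian has absolute value one. This gives the stated support, and for every bounded measurable function $T$,
\[
\int T(t)\,g_\xi(t)\,dt=\iint T(\ip x{\xi-\eta})\,b(x)\ip x{A(\eta)}\,dx\,d\eta .
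\]
The substitution $x\mapsto-x$ shows that $g_\xi$ is odd. The second property is \eqref{eq:waves}. The third follows by reflecting $x_n$ and $\eta_n$, since $A$ commutes with this reflection.
\end{proof}

\subsection{The convex body}

Fix $S$ as in \eqref{eq:V}. Set $d=D+1$, $N=2D$, $M=6D-1$ and $Q=[-1,1]^n$. We identify $\xi\in\R^n$ with $(\xi,0)\in\R^{d-1}$ in \eqref{eq:E}. The body will be the region under the graph of a concave function on $\R^D$ with three parts.

\paragraph{The background.}
Let $T=10n$ and $\mathcal B=[-T',T]\times[-4,4]^{D-1}$, and let $f^0=(C-|X|^2)\one_{\mathcal B}$, where $T'\ge T$. For $\xi\in[-2,2]^n$, the hyperplane $\{\ell_\xi=0\}$ meets $\mathcal B$ only where $|x_0|\le8n$. By central symmetry of the part $|x_0|\le T$, the mass
\[
Z=\int_{\{\ell_\xi>0\}}f^0
\]
does not depend on $\xi$ or $T'$. The total mass is $2Z$ for $T'=T$. Take $C$ so large that, for $T'=2NT$, the function $f^0$ is positive on $\mathcal B$ and has total mass greater than $NZ$. Then choose $T'\in(T,2NT)$ so that the total mass is exactly $NZ$. The function
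\[
\nu(\xi)=f^0_\xi(0)
\]
is a positive polynomial on $[-2,2]^n$, and is even in $\xi_n$.

\paragraph{The conical singularity.}
Choose $\tau\in(0,1]$ so that $\{\ell_\xi>-3\tau\}$ has $f^0$-mass less than $3Z/2$ for all $\xi\in Q$. Define
\[
\psi(X)=\chi(-X_0/\tau)\,\Big(-X_0-3\sum_{i\ge1}X_i\Big)_+^5\ \prod_{i\ge1}(X_i)_+^5 .
\]
This function is semi-algebraic, of class $C^4$, and supported in the interior of $\mathcal B$. On its support, $-\tau\le X_0\le0$ and $\frac43X_0\le\ell_\xi\le\frac23X_0$ for $\xi\in Q$. Therefore $\psi_\xi$ is supported in $[-2\tau,0]$, and the cutoff plays no role where $\ell_\xi\ge-\tau/3$. Setting $\xi_i=0$ for $i>n$, we have
\[
-\ell_\xi=\Big(-X_0-3\sum_{i\ge1}X_i\Big)+\sum_{i\ge1}(3-\xi_i)X_i .
\]
Rescaling each of these $D$ linear forms gives, with a constant $c_D>0$,
\begin{equation}\label{eq:cone}
\psi_\xi(t)=c_D\prod_{i=1}^n(3-\xi_i)^{-6}\,(-t)_+^M\qquad\text{for }t\ge-\tau/3,\ \xi\in Q .
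\end{equation}
Two integrations by parts in $X_0$ give
\begin{equation}\label{eq:parts}
\int(\ell_\xi-t)_+\,\partial_0^2\psi\,dX=\psi_\xi(t).
\end{equation}

\paragraph{The encoding of $S$.}
By (F5), there is a tame $C^{n+2}$ function $\rho\ge0$ on $\R^{q+2m}$ with zero set $S$. Write
\[
\xi=(p,z,u,\delta,s,\xi_n)\in\R^q\times\R^m\times\R^m\times\R^3,
\]
and let $\xi^\pm$ be obtained from $\xi$ by setting $\xi_n=\pm1$. Define
\begin{align}
\Theta(\xi)&=s\,\big(\delta-\rho(p,z,u)\big)-|u-\Lambda(z)|^2,\label{eq:Theta}\\
W(\xi)&=\nu(\xi^+)\Big(\omega(\xi^+)^{-1}\prod_{i<n}(3-\xi_i)^6\Big)^{1/M},\nonumber\\
\varphi(\xi)&=W(\xi)\,\Theta(\xi)\prod_{i=1}^n\chi(\xi_i^2/2).\nonumber
\end{align}
The weight $W$ is positive, smooth and semi-algebraic on $[-2,2]^n$. Its purpose is to cancel the factors that appear below. The cutoff equals one on $Q$.

The function $\varphi$ satisfies the hypotheses of Lemma~\ref{lem:waves}. Indeed, it is even in $\xi_n$ and has degree two in the logarithms. After at most $n$ differentiations, each logarithm is still accompanied by a power $(z_i)_+^{j}$ with $j\ge\kappa-n=7$, and $(z_i)_+^{j-4}$ is $C^2$. Let $g$ be the function given by that lemma. It is supported in the interior of $\mathcal B$.

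\paragraph{The body.}
Set
\[
f=f^0-\varepsilon g+\varepsilon\,\partial_0^2\psi,\qquad K=\{(X,y):X\in\mathcal B,\ 0\le y\le f(X)\}\subset\R^d .
\]
Both perturbations are $C^2$ and have integral zero. Fix $\varepsilon>0$ so small that $f$ is positive and concave on $\mathcal B$, and that $\{\ell_\xi>-3\tau\}$ has $f$-mass less than $2Z$ for all $\xi\in Q$. Then $K$ is a tame convex body of volume $NZ$. Let $\mu$ be the uniform probability measure on $K$.

\begin{lem}\label{lem:detect}
There is a constant $c\ne0$ such that, as $s\downarrow0$,
\[
\omega(\xi^+)\big(E(\xi^+)-E(\xi^-)\big)=c\,(1+o(1))\,\Theta(\xi)_+^M,
\]
uniformly for $\xi\in Q$. In particular, the left side vanishes when $\Theta(\xi)\le0$.
\end{lem}

\begin{proof}
The image of $\mu$ under the projection to $\R^D$ has density $f/(NZ)$. By \eqref{eq:h} and \eqref{eq:parts},
\[
NZ\,h_k(1,\xi^\pm,0)=\inf_t\big\{P_k(t)+\varepsilon\psi_{\xi^\pm}(t)\big\},\qquad
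P_k(t)=kZt+\int(\ell_{\xi^\pm}-t)_+\,(f^0-\varepsilon g)\,dX .
\]
The function $P_k$ is the same for both signs, by the symmetry of $f^0$ and by Lemma~\ref{lem:waves}. The function in braces is convex, and its derivative is $kZ$ minus the $f$-mass of $\{\ell_{\xi^\pm}>t\}$.

For $k\ge2$, this derivative is positive on $[-3\tau,\infty)$. So the infimum may be restricted to $t\le-3\tau$, where $\psi_{\xi^\pm}=0$. Hence only $k=1$ contributes to the difference, and since $N$ is even,
\begin{equation}\label{eq:diff}
E(\xi^+)-E(\xi^-)=-\frac{\mathcal D}Z,\qquad\mathcal D=\min(P_1+\varepsilon\psi_{\xi^+})-\min(P_1+\varepsilon\psi_{\xi^-}).
\end{equation}
By Lemma~\ref{lem:waves},
\[
P_1'(0)=\varepsilon W\Theta,\qquad P_1''(0)=\nu(\xi^+),
\]
the second identity because $g_{\xi^+}$ is odd and continuous.

If $\Theta\le0$, both convex functions in \eqref{eq:diff} have a non-positive derivative at $0$. They attain their minima on $[0,\infty)$, where they coincide. So $\mathcal D=0$.

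If $\Theta>0$, then $\Theta\le s$. The second derivatives of both functions equal $\nu(\xi^+)+o(1)$ as $t\to0$, uniformly on $Q$. Their minimizers therefore satisfy
\[
t_\pm=-(1+o(1))\,\frac{\varepsilon W\Theta}{\nu(\xi^+)}\qquad\text{as }s\downarrow0 .
\]
Evaluating each function at the minimizer of the other gives
\[
\varepsilon(\psi_{\xi^+}-\psi_{\xi^-})(t_+)\ \le\ \mathcal D\ \le\ \varepsilon(\psi_{\xi^+}-\psi_{\xi^-})(t_-).
\]
By \eqref{eq:cone}, both bounds equal
\[
(1+o(1))\,\varepsilon c_D\,(2^{-6}-4^{-6})\prod_{i<n}(3-\xi_i)^{-6}\Big(\frac{\varepsilon W\Theta}{\nu(\xi^+)}\Big)^M .
\]
The claim follows from the definition of $W$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
Take $S$ from Lemma~\ref{lem:reduce} and construct $K$ as above. Since $N=2(d-1)$ and $\omega(\xi^+)=\omega(\xi^-)$, Lemma~\ref{lem:box} shows that
\[
\mathcal J(p,\delta,s)=\int_{[0,1]^m}\int_{[-1,1]^m}\omega(\xi^+)\big(E(\xi^+)-E(\xi^-)\big)\,du\,dz
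\]
is definable from $F_{\mu,N}$.

Fix $p\in[-1,1]^q$ and $\delta\in(0,1]$. Apply Lemma~\ref{lem:detect} and substitute $u=\Lambda(z)+\sqrt s\,u'$. The integrand vanishes for $|u'|>1$, and $\Lambda([0,1])$ is a compact subset of $(-1,1)$. By \eqref{eq:Theta} and dominated convergence,
\begin{align*}
\lim_{s\downarrow0}\frac{\mathcal J(p,\delta,s)}{s^{M+m/2}}
&=c\int_{[0,1]^m}\int_{\R^m}\big(\delta-\rho(p,z,\Lambda(z))-|u'|^2\big)_+^M\,du'\,dz\\
&=c'\int_{[0,1]^m}\big(\delta-\rho(p,z,\Lambda(z))\big)_+^{M+m/2}\,dz,
\end{align*}
with $c'\ne0$. As $\delta\downarrow0$, the function $(1-\rho/\delta)_+^{M+m/2}$ decreases to the indicator of $S$. Therefore
\[
V_S(p)=\frac1{c'}\ \lim_{\delta\downarrow0}\ \lim_{s\downarrow0}\ \frac{\mathcal J(p,\delta,s)}{(\delta s)^{M+m/2}} .
\]
So $V_S$, and hence $I$, is definable from $F_{\mu,N}$.
\end{proof}

The second part of Corollary~\ref{cor:neg} needs one more fact, proved in Appendix~\ref{app}.

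\begin{lem}\label{lem:nowhere}
Some parametric integral over $\Rae$ is analytic on no open subinterval of $(0,1)$.
\end{lem}

\begin{proof}[Proof of Corollary~\ref{cor:neg}]
Finitely many parametric integrals can be merged into one by adding a parameter that selects the integrand. For (i), apply the semi-algebraic case of Theorem~\ref{th:univ} to
\[
\Gamma(p)=\int_0^\infty t^{p-1}e^{-t}\,dt\qquad\text{and}\qquad\Gamma(p)\zeta(p)=\int_0^\infty\frac{t^{p-1}}{e^t-1}\,dt .
\]
For (ii), apply the theorem to the integral of Lemma~\ref{lem:nowhere}. Any structure that defines the resulting loss also defines this integral. In a structure with analytic cell decomposition, a definable function of one variable is analytic outside a finite set. The last assertion follows from (F2), since $\Pf$ contains $\Rae$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Clearly (i) implies (ii). Assume (ii). A subset of $\R$ definable in the expansion in (iii) is defined using finitely many integrals. Merge them into one and apply Theorem~\ref{th:univ}. The subset is then definable from a single loss as in (ii), so it is a finite union of points and intervals. This proves (iii).

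Finally, under Assumption~\ref{ass} the $h_k$ are definable in $\Rae$. By \eqref{eq:Psi} and homogeneity, $\Psi$ is a parametric integral over $\Rae$. Hence (iii) implies (i).
\end{proof}

\section{Conclusion}

In the plane, the sliced loss of a compactly supported, globally subanalytic density is built from finitely many antiderivatives. This gives o-minimality and convergence of gradient descent, although it can lead outside $\Rae$. When the dimension is unrestricted, sliced losses of convex bodies generate the same structure as all parametric integrals over $\Rae$. Any o-minimal structure that contains them all must therefore lack analytic cell decomposition.

The dimension in our construction grows with the complexity of the integral, and we do not know the smallest dimension in which the Pfaffian closure fails. We also do not know whether convergence for all subanalytic densities with $d\ge3$ can be proved without first establishing o-minimality.

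\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
(i) Partition $T$ into finitely many cells $C$. Each cell is locally closed, so $\overline C\setminus C$ is closed. Let $T_\epsilon$ be the union of the sets
\[
C_\epsilon=\{w\in\overline C:\ |w|\le1/\epsilon,\ \dist(w,\overline C\setminus C)\ge\epsilon\},
\]
with $\dist(w,\emptyset)=+\infty$. Each $C_\epsilon$ is a compact subset of $C$, and the stated properties follow.

(ii) Use the same construction for a partition of $\R^k$ into cells on which $a$ is continuous. The sets $C_\epsilon$ are disjoint and compact, so $a$ is uniformly continuous and bounded on $T_\epsilon$. Hence there is a least $L(\epsilon)\ge0$ such that $|a(w)-a(w')|\le\epsilon+L(\epsilon)|w-w'|$ on $T_\epsilon$, and $L$ is tame. Set
\[
a^\epsilon(w)=\min_{w'\in T_\epsilon}\{a(w')+L(\epsilon)|w-w'|\},
\]
or $a^\epsilon=0$ if $T_\epsilon$ is empty. This function is Lipschitz and differs from $a$ by at most $\epsilon$ on $T_\epsilon$. If $0\le a\le1$, truncate it to $[0,1]$.
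\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nowhere}]
For $0<a<1$ and $\lambda\ge0$, Kanter's representation of the positive stable law \cite{Kan} reads
\[
e^{-\lambda^a}=\frac1\pi\int_0^\pi\!\!\int_0^\infty e^{-\lambda S_a(u,r)-r}\,dr\,du,\qquad
S_a(u,r)=\frac{\sin(au)}{(\sin u)^{1/a}}\Big(\frac{\sin((1-a)u)}r\Big)^{(1-a)/a}.
\]
The function $S_a(u,r)$ is definable in $\Rae$, jointly in its three variables. For a bounded real family $c=(c_{jk})_{j,k\ge1}$, the series $H_c(x,y)=\sum c_{jk}2^{-j-k}x^jy^k$ is analytic near $[-1,1]^2$. Integrating term by term, with $\lambda=jt^{1/a}$, gives
\[
I_c(a):=\sum_{j,k\ge1}\frac{c_{jk}2^{-j-k}}{j^a+k}
=\frac1\pi\int_0^\infty\!\!\int_0^\pi\!\!\int_0^\infty H_c\big(e^{-t^{1/a}S_a(u,r)},e^{-t}\big)e^{-r}\,dr\,du\,dt .
\]
So $I_c$ is a parametric integral over $\Rae$. The $i$-th derivative of $a\mapsto(j^a+k)^{-1}$ is bounded by $C_i(1+\log j)^i$. Thus $I_c$ is smooth, and its derivatives depend continuously on $c\in\ell^\infty$.

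For an open interval $J\subset(0,1)$ with rational endpoints and an integer $C\ge1$, consider the set of $c$ such that $|I_c^{(i)}|\le C^{i+1}i!$ on $J$ for all $i\geq0$. This set is closed, convex and symmetric. If it had an interior point, it would contain a ball around $0$, and hence a non-zero multiple of each coordinate vector. Every function $(j^a+k)^{-1}$ would then have radius of convergence at least $1/C$ at every point of $J$.

But this function has a pole at $a=(\log k+\mathrm i\pi)/\log j$. For large $j$ we can choose $k$ with $\log k/\log j\in J$, and $\pi/\log j<1/C$. So each of these countably many sets is nowhere dense. By Baire's theorem, some $c$ lies in none of them. The corresponding $I_c$ is analytic on no open interval.
\end{proof}

\end{document}
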